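\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\pw}[1]{^{\langle #1\rangle}}

\title{Exceptional Exponents for Weighted Minimal $\mathcal L^p$-Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least $\cL^p$-norm of a function with given marginals on the unit hypercube is identified by a system of nonlinear integral equations. We determine on which sets of exponents $p\in(1,\infty)$ existence and uniqueness for this system can fail, once Lebesgue measure is replaced by a positive probability density. In each dimension $n\geq3$, the exponents for which all data admit multipliers in $\cL^{p/(p-1)}$ form an open set, and every open set occurs. The exponents for which solutions with measurable multipliers are not unique form a countable union of points and intervals, and every such union occurs. One compatibility condition links the two sets, and each compatible pair arises from a real-analytic copula density. In dimension two, neither property depends on $p$.
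\end{abstract}

\section{Introduction}

This paper determines for which exponents the theorem of Guasoni, Mayerhofer and Zhao \cite{GMZ} on minimal densities can survive a change of reference measure. Let $w$ be a \emph{weight}, that is, an almost everywhere positive probability density on $(0,1)^n$. Let $1<p<\infty$ and $q=p/(p-1)$. For $g\in\cL^p(w)$, consider the equations
\begin{equation}\label{eq:system}
\int\sign(\overline\Phi)\,|\overline\Phi|^{\frac1{p-1}}\,w\,d\xi_i^c=\int g\,w\,d\xi_i^c,\qquad 1\leq i\leq n,
\end{equation}
where $d\xi_i^c$ denotes integration in all variables except $\xi_i$. A \emph{solution} is a function $\overline\Phi(\xi)=\frac1n\sum_i\Phi_i(\xi_i)$ in $\cL^q(w)$, with measurable \emph{multipliers} $\Phi_i$, that satisfies \eqref{eq:system}. For $w=1$, \cite[Theorem 2.5]{GMZ} shows that there is exactly one solution, that its multipliers lie in $\cL^q$, and that it gives the sharp bound
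\begin{equation}\label{eq:bound}
\int|g|^p\,w\,d\xi\geq\int|\overline\Phi|^q\,w\,d\xi .
\end{equation}
The application to options on dependent assets \cite{GM} requires general weights, and \cite[Section 4]{GMZ} asserts that these can be handled in a similar way.

One part of the theorem does extend: some solution always gives the sharp bound (Lemma \ref{lem:cosets}). However, its multipliers may lie outside $\cL^q$, and the system may have other solutions, for which \eqref{eq:bound} is false. Define the sets of \emph{regular} and of \emph{failing} exponents by
\begin{align*}
R(w)&=\{q>1:\text{ every $g\in\cL^p(w)$ admits a solution with all $\Phi_i\in\cL^q(w)$}\},\\
F(w)&=\{q>1:\text{ some $g\in\cL^p(w)$ admits a solution that violates \eqref{eq:bound}}\}.
\end{align*}
The set $F(w)$ is also the set on which uniqueness fails. The main result (Theorem \ref{th:main}) states that, for $n\geq3$, a pair $(R,F)$ of subsets of $(1,\infty)$ equals $(R(w),F(w))$ for some weight if and only if
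\begin{enumerate}
\item[(C1)] $R$ is open;
\item[(C2)] $F$ has at most countably many connected components;
\item[(C3)] whenever $[s,t]\subset R$ and $t\in F$, also $s\in F$.
\end{enumerate}
The weight can be chosen real-analytic, with uniform marginals. For example, there is a weight for which the theorem of \cite{GMZ} holds for every $p\neq2$, while both regularity and uniqueness fail at $p=2$. There is a weight for which uniqueness fails exactly at the rational $p$, but none for which it fails exactly at the irrational $p$.

The two sets are related to known phenomena. Regularity is equivalent to the closedness of a sum of marginal subspaces of $\cL^q$. Such a sum need not be closed, even for $n=2$: see R\"uschendorf and Thomsen \cite{RT} and the references in \cite[Section 3.2]{Fe}. Sufficient conditions are due to Bickel, Ritov and Wellner \cite{BRW} for two subspaces of $\cL^2$, and to Feshchenko \cite{Fe} for general $n$ and $q$. Non-uniqueness is an $\cL^q$-relative of the observation of Simons \cite{Si}, recently extended by Whitmeyer \cite{Wh}, that the marginal laws determine the expectation of a sum of two random variables, but not of three. These works supply criteria and individual counterexamples. To our knowledge, the possible dependence on the exponent, for a fixed measure, has not been determined for either property. Condition (C1) is an instance of the stability principle of Shneiberg \cite{Sh}. The main contributions here are the restriction (C2) and the sufficiency of (C1)--(C3).

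Section \ref{sec:bounds} translates the problem into one about spaces of additive functions, derives the three restrictions, constructs the weights, and treats the case $n=2$. Section \ref{sec:examples} gives examples, among them a Student model with exactly one irregular exponent. Section \ref{sec:prob} interprets the results for option portfolios.

\section{Weighted $\cL^p$-bounds}\label{sec:bounds}

Write $d\mu=w\,d\xi$, denote by $\|\cdot\|_q$ the norm of $\cL^q=\cL^q(\mu)$, and set $x\pw r=\sign(x)|x|^r$ and $T_Lx=\max(-L,\min(x,L))$. The exponents $p,q$ are always conjugate. We also admit weights on $\mathbb R^n$, since a diffeomorphic change of each coordinate preserves $R(w)$ and $F(w)$.

A function $\Psi(\xi)=\sum_if_i(\xi_i)$ with real measurable \emph{summands} $f_i$ is called \emph{additive}. Define
\[
\cS_q=\{\Psi\in\cL^q:\Psi\text{ is additive}\},\qquad
\cA_q=\Big\{\sum_if_i(\xi_i): f_i\in\cL^q\text{ for all }i\Big\}.
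\]
The annihilator $\cN_q\subset\cL^p$ of $\cA_q$ consists of the $k\in\cL^p$ with $\int kw\,d\xi_i^c=0$ for all $i$. As $q$ grows, $\cS_q$ shrinks and $\cN_q$ grows.

Call the summands \emph{normalised} if zero is a median of $f_i$ for each $i\geq2$, and write $M=\max_i|f_i|$. Let $C_q\in[1,\infty]$ be the least constant such that $\|M\|_q\leq C_q\|\sum_if_i\|_q$ for all normalised $f_i\in\cL^q$.

The first two lemmas rest on standard arguments; compare \cite{BL,RT} and \cite{GMZ}.

\begin{lemma}\label{lem:spaces}
The summands of an additive function are unique up to constants, and $\cS_q$ is closed in $\cL^q$. The space $\cA_q$ is closed if and only if $C_q<\infty$.
\end{lemma}
\begin{proof}
The measure $\mu$ has the same null sets as Lebesgue measure. Fixing all variables but one gives the uniqueness. By Fubini's theorem, a measurable $\Psi$ is additive if and only if
\[
\Psi(\xi)=\sum_{i=1}^n\Psi(\eta_1,\dots,\eta_{i-1},\xi_i,\eta_{i+1},\dots,\eta_n)-(n-1)\Psi(\eta)
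\]
for almost all $(\xi,\eta)$. This identity passes to almost everywhere limits, so $\cS_q$ is closed.

Summation is a continuous bijection onto $\cA_q$ from the Banach space of $\cL^q$-summands with $\int f_i\,d\mu=0$ for $i\geq2$. Thus $\cA_q$ is closed if and only if this map is bounded below. Centring $f_i$ at its mean or at a median gives a norm between $\inf_c\|f_i-c\|_q$ and three times this number. As $f_1=\Psi-\sum_{i\geq2}f_i$, both closedness and $C_q<\infty$ are equivalent to a bound $\inf_c\|f_i-c\|_q\leq C\|\Psi\|_q$ for all $i$ and all $\Psi\in\cA_q$.
\end{proof}

\begin{lemma}\label{lem:cosets}
For each $g\in\cL^p$, every coset of the closure $\overline{\cA_q}$ in $\cS_q$ contains exactly one solution. The solution in $\overline{\cA_q}$ satisfies \eqref{eq:bound}, with equality if and only if $g=\overline\Phi\pw{q-1}$. Moreover,
\[
q\in R(w)\iff\cA_q\text{ is closed},\qquad q\in F(w)\iff\overline{\cA_q}\neq\cS_q .
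\]
If $q\in F(w)$, then every $g$ admits solutions of arbitrarily large norm.
\end{lemma}
\begin{proof}
The functional $\Theta\mapsto\frac1q\|\Theta\|_q^q-\int g\Theta\,d\mu$ is strictly convex, coercive and differentiable on the reflexive space $\cL^q$. On each coset it has a unique minimiser, characterised by $\Theta\pw{q-1}-g\in\cN_q$. This condition is \eqref{eq:system}. If the solution $\Theta$ lies in $\overline{\cA_q}$, then $\|\Theta\|_q^q=\int g\Theta\,d\mu$, and H\"older's inequality gives \eqref{eq:bound} with its equality case.

If $\cA_q$ is closed, it follows that $q\in R(w)$. Conversely, any $\Psi\in\overline{\cA_q}$ is the only solution in $\overline{\cA_q}$ for $g=\Psi\pw{q-1}$, so $q\in R(w)$ forces $\Psi\in\cA_q$. If $\overline{\cA_q}=\cS_q$, there is only one coset, and $q\notin F(w)$. Otherwise, pick $\Psi\in\cS_q$ at distance one from $\overline{\cA_q}$. The solution in $t\Psi+\overline{\cA_q}$ has norm at least $|t|$.
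\end{proof}

\subsection{Heuristic Derivation}

This subsection only motivates the construction. Suppose that the three coordinates take values in $\{0,1,2,\dots\}$, and that the summands take the values $x_j,y_j,z_j$, which vanish for $j=0$. If their sum is small at $(j,0,j)$ and $(0,j,j)$, then $x_j\approx y_j\approx-z_j$. If it is also small at $(j-1,j-1,j)$, then $z_j\approx2z_{j-1}$. Thus three summands can double at each step while their sum stays small.

Give these points masses of order $2^{-j\alpha}$. The contribution $2^{j(q-\alpha)}$ of step $j$ to the $q$-th moments of the summands neither grows nor decays when $q=\alpha$, and regularity is lost at this exponent only. For $q>\alpha$, stopping the doubling at a late step is expensive, so the doubling function cannot be approximated from $\cA_q$. Finally, masses of order $2^{-j\gamma}$ at $(j,0,0)$ remove this function from $\cL^q$ for $q>\gamma$. One such chain should therefore produce the irregular exponent $\alpha$ and a failing interval with endpoints $\alpha$ and $\gamma$.

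\subsection{Regularity of Integral Equations}

The next lemma yields (C1) and (C3). Its proof perturbs the summands by a small power, a device used for elliptic equations by Iwaniec and Sbordone \cite{IS}.

\begin{lemma}\label{lem:improve}
Let $C=C_s<\infty$, $|\varepsilon|\leq1/(2nC)$ and $t=s(1+\varepsilon)>1$. If $\Psi\in\cS_t$ has normalised summands in $\cL^{\min(s,t)}$, then $\|M\|_t\leq16C^2\|\Psi\|_t$.
\end{lemma}
\begin{proof}
We may assume $\varepsilon\neq0$. Take $0<N<\infty$ if $\varepsilon>0$, and $N=\infty$ if $\varepsilon<0$. Put $\theta(x)=x(|x|\wedge N)^\varepsilon$, $\theta(0)=0$, and $W=(M\wedge N)^\varepsilon$, with $W=0$ on $\{M=0\}$. The functions $\theta(f_i)$ are normalised and lie in $\cL^s$, and $\max_i|\theta(f_i)|=MW$.

Where $u=|f_i|/M>0$, the ratio $(|f_i|\wedge N)/(M\wedge N)$ lies in $[u,1]$. Since $|\varepsilon|\leq1/2$,
\[
|\theta(f_i)-Wf_i|\leq MW\,u|u^\varepsilon-1|\leq|\varepsilon|MW\sqrt u\log(1/u)\leq|\varepsilon|MW .
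\]
The resulting bound is trivial where $f_i=0$. Hence $\|MW\|_s\leq C\|W\Psi\|_s+nC|\varepsilon|\|MW\|_s$, and so
\begin{equation}\label{eq:absorb}
\|MW\|_s\leq2C\|W\Psi\|_s .
\end{equation}
If $\varepsilon<0$, then $|\Psi|\leq nM$ gives $W|\Psi|\leq n^{|\varepsilon|}|\Psi|^{1+\varepsilon}\leq2|\Psi|^{1+\varepsilon}$. Thus $\|M\|_t^{1+\varepsilon}\leq4C\|\Psi\|_t^{1+\varepsilon}$, which implies the claim. If $\varepsilon>0$, distinguishing whether or not $|\Psi|\leq M/(4C)$ gives
\[
W|\Psi|\leq\frac{MW}{4C}+(4C)^\varepsilon|\Psi|^{1+\varepsilon}.
\]
Then \eqref{eq:absorb} yields $\|MW\|_s\leq(4C\|\Psi\|_t)^{1+\varepsilon}$. Let $N\to\infty$.
\end{proof}

Condition (C2) comes from the separability of $\cL^1$.

\begin{lemma}\label{lem:countable}
The set $F(w)$ has at most countably many connected components.
\end{lemma}
\begin{proof}
Only countably many components have interior points. Let $D$ be the set of $q$ for which $\{q\}$ is a component. By Lemma \ref{lem:cosets} and the Hahn--Banach theorem, for each $q\in D$ there are $\Psi_q\in\cS_q$ and $k_q\in\cN_q$ with
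\[
\|\Psi_q\|_q=1,\qquad\int k_q\Psi_q\,d\mu=1 .
\]
Let $s<t$ be in $D$. For every $r\in[s,t]$ we have $k_s\in\cN_r$ and $\Psi_t\in\cS_r$. As $[s,t]$ is not contained in $F(w)$, it follows that
\begin{equation}\label{eq:triangular}
\int k_s\Psi_t\,d\mu=0 .
\end{equation}
Fix $s\in D$. No sequence $t_m>s$ in $D$ satisfies $\Psi_{t_m}\to\Psi_s$ in $\cL^1$. Indeed, $\|\Psi_{t_m}\|_s\leq1$, so such a sequence would converge weakly in $\cL^s$, and \eqref{eq:triangular} would give $\int k_s\Psi_s\,d\mu=0$.

Fix a countable base of the topology of $\cL^1$. By the above, some member $V_s$ of the base contains $\Psi_s$ but no $\Psi_t$ with $t\in D$, $t>s$. Then $s=\max\{t\in D:\Psi_t\in V_s\}$. Hence $s\mapsto V_s$ is injective and $D$ is countable.
\end{proof}

\subsection{Construction of the Weights}

A \emph{chain} is a triple $(\alpha,\gamma,\sigma)$ with $1\leq\alpha\leq\gamma<\infty$ and $\sigma\in\{-2,1\}$, where $\sigma=-2$ if $\alpha=1$. Its interval is
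\[
I=[\alpha,\gamma]\quad\text{if }\sigma=1,\qquad I=(\alpha,\gamma]\quad\text{if }\sigma=-2,
\]
and may be empty. For $j\geq1$, set
\[
\lambda_j=j^\sigma2^{-j},\qquad a_j=\lambda_j^\alpha,\qquad b_j=a_j\,j^{-2-\alpha}\,2^{-j(\gamma-\alpha)} .
\]
Then $b_j\leq a_j\leq j2^{-j}$, and for integers $r\geq0$,
\begin{equation}\label{eq:ratio}
(r+1)^{-2}2^{-r}\leq\lambda_{j+r}/\lambda_j\leq(r+1)2^{-r}\leq1 .
\end{equation}
For a real sequence $z=(z_j)_{j\geq1}$, put $z_0=0$, $d_j=z_j-2z_{j-1}$, and define its energy
\[
\cE(z)=\sum_{j\geq1}\big(a_j|d_j|^q+b_j|z_j|^q\big).
\]
In the next lemma, the alternative between forward and backward summation in (i) is familiar from the stability theory of Cauchy's equation \cite{Ga}. Part (ii) is an $\ell^q$-version of Feller's test for a regular boundary of a birth and death process \cite{Fel}.

\begin{lemma}\label{lem:chain}
Every chain has the following properties, for all $q>1$.
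\begin{enumerate}
\item[(i)] Let $0<\delta<1$ and $K_\delta=\sum_{r\geq0}(r+1)^22^{-\delta r}$. If $|\alpha/q-1|\geq\delta$, then $\sum_ja_j|z_j|^q\leq K_\delta^q\,\cE(z)$ for all finitely supported $z$. If $q=\alpha$, this inequality fails for every constant.
\item[(ii)] The finitely supported sequences are dense in $\{\cE<\infty\}$, normed by $\cE^{1/q}$, if and only if $q\notin I$.
\item[(iii)] There is $0<H<\infty$, depending only on the chain, such that $\sum_ja_j|z_j|\leq H\sum_jj\,a_j|d_j|$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\zeta_j=2^{-j}z_j$, the energy becomes $\sum_j(A_j|\zeta_j-\zeta_{j-1}|^q+B_j|\zeta_j|^q)$, where
\[
A_j=j^{\sigma\alpha}2^{j(q-\alpha)},\qquad B_j=j^{(\sigma-1)\alpha-2}2^{j(q-\gamma)}\leq j^{-2}A_j .
\]

(i) If $\alpha/q\geq1+\delta$, use $z_j=\sum_{r=0}^{j-1}2^rd_{j-r}$ and the upper bounds in \eqref{eq:ratio} to get
\[
a_j^{1/q}|z_j|\leq\sum_{r=0}^{j-1}(r+1)^22^{-\delta r}\,a_{j-r}^{1/q}|d_{j-r}| .
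\]
If $\alpha/q\leq1-\delta$, use $z_j=-\sum_{r\geq1}2^{-r}d_{j+r}$ and the lower bound in \eqref{eq:ratio} to get
\[
a_j^{1/q}|z_j|\leq\sum_{r\geq1}(r+1)^22^{-\delta r}\,a_{j+r}^{1/q}|d_{j+r}| .
\]
In both cases Minkowski's inequality gives the claim. If $q=\alpha$, take $\zeta_j=(1-|j-2N|/N)^+$. Then $\sum_ja_j|z_j|^q=\sum_jA_j|\zeta_j|^q$ has order $N^{\sigma q+1}$, whereas the energy is $O\big(N^{\sigma q+1}(N^{-q}+N^{-2})\big)$.

(ii) The series $\sum A_j^{1-p}$ converges exactly when $q>\alpha$, or $q=\alpha$ and $\sigma=1$. The series $\sum B_j$ converges exactly when $q\leq\gamma$. Thus $q\in I$ if and only if both converge.

Suppose that $\sum A_j^{1-p}<\infty$. By H\"older's inequality, $\lim_j\zeta_j$ exists for all sequences of finite energy and is a continuous linear functional. It vanishes on finitely supported sequences. If $\sum B_j<\infty$, the sequence $\zeta_j=1$ $(j\geq1)$ has finite energy, so density fails. If $\sum B_j=\infty$, the limit is always zero. Then $\zeta-T_L\zeta$ is finitely supported, and the energy of $T_L\zeta$ tends to zero as $L\downarrow0$, by dominated convergence.

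Suppose that $\sum A_j^{1-p}=\infty$. By dominated convergence, $T_L\zeta\to\zeta$ in energy as $L\to\infty$, so it suffices to approximate a bounded $\zeta$. Given $N$, choose $N'$ with $Q=\sum_{N<j\leq N'}A_j^{1-p}\geq N$. Let $\chi_j=1$ for $j\leq N$, let $\chi_{j-1}-\chi_j=A_j^{1-p}/Q$ for $N<j\leq N'$, and let $\chi_j=0$ afterwards. Then $\sum A_j|\chi_j-\chi_{j-1}|^q=Q^{1-q}$. The sequence $\chi\zeta$ is finitely supported, and the energy of $\zeta-\chi\zeta$ is at most
\[
2^q\sum_{j>N}\big(A_j|\zeta_j-\zeta_{j-1}|^q+B_j|\zeta_j|^q\big)+2^qN^{1-q}\sup_j|\zeta_j|^q,
\]
which tends to zero.

(iii) Forward summation gives $\sum_ja_j|z_j|\leq\sum_j|d_j|\sum_{r\geq0}2^ra_{j+r}$. If $\alpha>1$, the inner sum is at most a constant times $a_j$, by \eqref{eq:ratio}. If $\alpha=1$, it equals $2^{-j}\sum_{l\geq j}l^{-2}\leq2ja_j$.
\end{proof}

Now take a sequence of chains $(\alpha_m,\gamma_m,\sigma_m)$, $m\geq1$, with associated $I_m,a_{m,j},b_{m,j},\cE_m,H_m$. Put $\epsilon_m=2^{-m-4}e^{-H_m}$. Let $E$ consist of a state $0$ and the pairs $(m,j)$ with $m,j\geq1$. Within chain $m$, abbreviate $(m,j)$ to $j$; the state $0$ is common to all chains. Define a probability $\pi$ on $E^3$ by assigning, for all $m,j\geq1$,
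\begin{align*}
&\text{mass }\epsilon_ma_{m,j}\text{ to each of }(j,0,j),\ (0,j,j),\ (j-1,j-1,j),\\
&\text{mass }\epsilon_mb_{m,j}\text{ to }(j,0,0).
\end{align*}
These masses total at most $4\sum_m\epsilon_m\sum_jj2^{-j}\leq1/2$. The remaining mass goes to $(0,0,0)$. Define $\cS_q(\pi)$ and $\cA_q(\pi)$ as before.

\begin{lemma}\label{lem:discrete}
For all $q>1$, the following hold.
\begin{enumerate}
\item[(i)] Each $\Psi\in\cS_q(\pi)$ has a unique representation $c+\sum_{i=1}^3u_i(e_i)$ with $u_i(0)=0$. There is a finite function $K$ on $E$, depending only on $\pi$, with $|u_i(e)|\leq K(e)\|\Psi\|_1$. In particular, $\cS_q(\pi)$ is closed.
\item[(ii)] The space $\cA_q(\pi)$ is closed if $\inf_m|q-\alpha_m|>0$, and is not closed if $q=\alpha_m$ for some $m$. It is dense in $\cS_q(\pi)$ if and only if $q\notin\bigcup_mI_m$.
\item[(iii)] Every element of $\cS_q(\pi)$ has integrable summands.
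\end{enumerate}
\end{lemma}
\begin{proof}
Necessarily $c=\Psi(0,0,0)$. Write $x_j,y_j,z_j$ for the values of $u_1,u_2,u_3$ at $(m,j)$, suppressing $m$. At the four atoms listed above, $\Psi-c$ equals
\[
x_j+z_j,\qquad y_j+z_j,\qquad(x_{j-1}+z_{j-1})+(y_{j-1}+z_{j-1})+d_j,\qquad x_j .
\]
Thus each $u_i(e)$ is a fixed finite linear combination of values of $\Psi$ at atoms, which proves (i).

Since $a_{m,j}$ is nonincreasing in $j$, $b_{m,j}\leq a_{m,j}$ and $\pi(0,0,0)\geq1/2$, the same formulas give
\begin{equation}\label{eq:equiv}
\|\Psi\|_q^q\asymp|c|^q+\sum_{m,j}\epsilon_ma_{m,j}\big(|x_j+z_j|^q+|y_j+z_j|^q\big)+\sum_m\epsilon_m\cE_m(z),
\end{equation}
with constants depending only on $q$. In each coordinate, the state $(m,j)$ has probability between $\epsilon_ma_{m,j}$ and $3\epsilon_ma_{m,j}$. Hence $\Psi\in\cS_q(\pi)$ belongs to $\cA_q(\pi)$ if and only if the array $z$ belongs to
\[
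\mathcal D_0=\Big\{z:\sum_{m,j}\epsilon_ma_{m,j}|z_j|^q<\infty\Big\}.
\]
The variables $c$, $x+z$, $y+z$ and $z$ can be chosen independently. By \eqref{eq:equiv}, the space $\cA_q(\pi)$ is therefore closed, or dense, exactly when $\mathcal D_0$ is closed, or dense, in the Banach space $\mathcal D=\{z:\sum_m\epsilon_m\cE_m(z)<\infty\}$.

With its own weighted $\ell^q$-norm, $\mathcal D_0$ embeds continuously in $\mathcal D$ and has the finitely supported arrays as a dense subset. By the open mapping theorem, it is closed in $\mathcal D$ if and only if the inequality of Lemma \ref{lem:chain}(i) holds with one constant for all chains. As $\mathcal D$ is an $\ell^q$-sum over $m$, the space $\mathcal D_0$ is dense if and only if finitely supported sequences are dense for each chain. Thus (ii) follows from Lemma \ref{lem:chain}(i) and (ii).

Finally, Lemma \ref{lem:chain}(iii) and H\"older's inequality give
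\[
\sum_{m,j}\epsilon_ma_{m,j}|z_j|\leq\Big(\sum_m\epsilon_mH_m^p\sum_jj^{p+1}2^{-j}\Big)^{1/p}\Big(\sum_m\epsilon_m\cE_m(z)\Big)^{1/q}<\infty .
\]
So $u_3$ is integrable, and by \eqref{eq:equiv} so are $u_1$ and $u_2$.
\end{proof}

It remains to replace $\pi$ by a smooth density, without changing its behaviour at any exponent.

\begin{lemma}\label{lem:smooth}
For each $n\geq3$ there is a positive real-analytic weight $w$ on $(0,1)^n$, with uniform marginals, such that for all $q>1$:
\begin{enumerate}
\item[(i)] $\cA_q$ is closed if and only if $\cA_q(\pi)$ is closed;
\item[(ii)] $\cA_q$ is dense in $\cS_q$ if and only if $\cA_q(\pi)$ is dense in $\cS_q(\pi)$;
\item[(iii)] every element of $\cS_q$ has integrable summands.
\end{enumerate}
\end{lemma}
\begin{proof}
Relabel $E$ as $\{0,1,2,\dots\}$, keeping the state $0$, and enlarge $K$ so that it is positive and nondecreasing. Define centres $\rho_0=0$ and $\rho_l=\rho_{l-1}+\sqrt{8(l+K(l))}$. Let $(Z_1,Z_2,Z_3)$ have law $\pi$, let $Z_i=0$ for $i>3$, and set
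\[
X_i=\rho_{Z_i}+G_i,\qquad1\leq i\leq n,
\]
where the $G_i$ are independent standard normal variables, independent of $Z$. The density of $X$ is the convolution of a probability with a Gaussian density, hence positive and real-analytic. So are its marginals. Applying the marginal distribution functions gives a positive real-analytic density on $(0,1)^n$ with uniform marginals. It therefore suffices to prove (i)--(iii) for the law of $X$. We regard $\cS_q$ and $\cS_q(\pi)$ as spaces of functions of $X$ and of $Z$, and construct a map in each direction.

For $\Theta=\sum_if_i(X_i)\in\cS_q$, let $P\Theta=\E[\Theta\mid Z]$. Given any atom of $Z$, the $X_i$ are independent, so Fubini's theorem shows that each $f_i(X_i)$ is conditionally integrable. Hence $P\Theta=\sum_iv_i(Z_i)$, where $v_i(e)=\E f_i(\rho_e+G_i)$, and
\begin{equation}\label{eq:P}
f_i(X_i)-v_i(Z_i)=\E[\Theta\mid Z,G_i]-\E[\Theta\mid Z]\in\cL^q .
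\end{equation}
Thus $P:\cS_q\to\cS_q(\pi)$ is a linear contraction, and (iii) follows from Lemma \ref{lem:discrete}(iii).

For $i\leq3$, let $\widehat Z_i$ be the index of the centre nearest to $X_i$. For $\Psi=c+\sum_{i\leq3}u_i(Z_i)\in\cS_q(\pi)$ with $u_i(0)=0$, set $J\Psi=c+\sum_{i\leq3}u_i(\widehat Z_i)$, an additive function of $X$. If $\widehat Z_i\neq Z_i$ and $\max(\widehat Z_i,Z_i)=l$, then $|G_i|\geq(\rho_l-\rho_{l-1})/2$. This event has probability at most $2e^{-l-K(l)}$. Therefore
\begin{equation}\label{eq:J}
\E|u_i(\widehat Z_i)-u_i(Z_i)|^q\leq\|\Psi\|_1^q\sum_{l\geq1}(2K(l))^q\,2e^{-l-K(l)} .
\end{equation}
The series converges for every $q$, so $J:\cS_q(\pi)\to\cS_q$ is linear and bounded.

By \eqref{eq:P} and \eqref{eq:J}, both maps change each summand by a random variable with finite $q$-th moment. As summands are unique up to constants in both models,
\begin{gather*}
\Theta\in\cA_q\iff P\Theta\in\cA_q(\pi),\qquad\Psi\in\cA_q(\pi)\iff J\Psi\in\cA_q,\\
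\Theta-JP\Theta\in\cA_q,\qquad\Psi-PJ\Psi\in\cA_q(\pi).
\end{gather*}
The first line shows that each of $\cA_q$ and $\cA_q(\pi)$ is the preimage of the other under a continuous map on a closed space, which proves (i). If $\cA_q(\pi)$ is dense, then $JP\Theta\in\overline{\cA_q}$ for every $\Theta\in\cS_q$, and the second line gives $\Theta\in\overline{\cA_q}$. Exchanging $P$ and $J$ proves the converse.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let $n\geq3$ and $R,F\subset(1,\infty)$. There is a weight $w$ on $(0,1)^n$ with $R(w)=R$ and $F(w)=F$ if and only if
\begin{enumerate}
\item[(C1)] $R$ is open;
\item[(C2)] $F$ has at most countably many connected components;
\item[(C3)] whenever $[s,t]\subset R$ and $t\in F$, also $s\in F$.
\end{enumerate}
In this case, $w$ can be chosen positive and real-analytic, with uniform marginals, and such that for all $p$ and $g$ every solution of \eqref{eq:system} has integrable multipliers.
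\end{theorem}
\begin{proof}
\emph{Necessity.} By Lemmas \ref{lem:spaces} and \ref{lem:cosets}, $R(w)=\{q:C_q<\infty\}$. Lemma \ref{lem:improve} shows that this set is open and that $C_q$ is locally bounded on it. Condition (C2) is Lemma \ref{lem:countable}.

Let $[s,t]\subset R(w)$ and $s\notin F(w)$. Then $\cA_s$ is closed and dense in $\cS_s$, so every $\Psi\in\cS_t$ has summands in $\cL^s$. As $C_q$ is bounded on $[s,t]$, finitely many applications of Lemma \ref{lem:improve} with $\varepsilon>0$ show that the summands lie in $\cL^t$. Thus $\cS_t=\cA_t$ and $t\notin F(w)$, which is (C3).

\emph{Sufficiency.} By (C2), $F$ is a countable union of compact intervals $[s,t]$, where $s=t$ is allowed. Choose a chain for each of them as follows. If $s\notin R$, take $(s,t,1)$. If $s\in R$, let $\alpha\geq1$ be the left endpoint of the component of $R$ that contains $s$, and take $(\alpha,t,-2)$. In the latter case $(\alpha,s]\subset F$ by (C3). In both cases the interval of the chain contains $[s,t]$ and is contained in $F$.

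Add the chains $(\alpha,\alpha,-2)$, whose intervals are empty, for $\alpha$ in a countable dense subset of the nonempty closed set $[1,\infty)\setminus R$. Enumerate all these chains as a sequence, with repetitions if necessary. Then
\[
\bigcup_mI_m=F,\qquad\overline{\{\alpha_m:m\geq1\}}=[1,\infty)\setminus R .
\]
Let $w$ be the weight of Lemma \ref{lem:smooth}. By Lemmas \ref{lem:cosets} and \ref{lem:discrete}, $F(w)=F$, while $R(w)$ contains $R$ and none of the $\alpha_m$. Since $R(w)$ is open, it also misses the closure of the $\alpha_m$. Hence $R(w)=R$. The remaining properties are part of Lemma \ref{lem:smooth}.
\end{proof}

\begin{remark}
Condition (C3) is void if $R$ or $F$ is empty. Thus every open set is an $R(w)$, and every set satisfying (C2) is an $F(w)$. The system in \cite{GMZ} also includes the conditions $\int\Phi_i\,d\mu=0$ for $i\geq2$. For the weights just constructed, every solution can be made to satisfy them by shifting constants between its multipliers. They therefore do not restore uniqueness.
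\end{remark}

\subsection{The Two-Dimensional Case}

The restriction $n\geq3$ is needed. For $n=2$, let $\varrho$ be the maximal correlation of $\mu$, that is, the supremum of $\int f_1(\xi_1)f_2(\xi_2)\,d\mu$ over centred $f_1,f_2$ of unit $\cL^2$-norm. The following proof combines the truncation argument of Simons \cite{Si} with the extrapolation argument of Matou\v sek \cite{Ma}.

\begin{theorem}\label{th:two}
For every weight on $(0,1)^2$, the set $F(w)$ is empty. Moreover, $R(w)=(1,\infty)$ if $\varrho<1$, and $R(w)=\emptyset$ if $\varrho=1$.
\end{theorem}
\begin{proof}
As $T_L$ is odd and $1$-Lipschitz, $|T_Lf_1+T_Lf_2|\leq|f_1+f_2|$. By dominated convergence, $\cA_q$ is dense in $\cS_q$.

Let $C_s<\infty$, $t>1$ and $r=t/s$. For normalised $f_1,f_2\in\cL^t$ with sum $\Psi$,
\[
\|M\|_t^r\leq C_s\big\|f_1\pw r+f_2\pw r\big\|_s .
\]
The function on the right is bounded in modulus by $2|\Psi|^r$ if $r\leq1$, and by $rM^{r-1}|\Psi|$ if $r>1$. Its norm is thus at most $2\|\Psi\|_t^r$ or $r\|M\|_t^{r-1}\|\Psi\|_t$, respectively. Hence $C_t<\infty$, and it suffices to decide the case $q=2$. For centred summands, $\|f_1+f_2\|_2^2\geq(1-\varrho)(\|f_1\|_2^2+\|f_2\|_2^2)$, and the constant is optimal. So $\cA_2$ is closed if and only if $\varrho<1$.
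\end{proof}

\section{Examples}\label{sec:examples}

By Theorem \ref{th:main}, each of the following pairs occurs in every dimension $n\geq3$.
\begin{enumerate}
\item $R=(1,\infty)\setminus\{2\}$ and $F=\{2\}$. The theorem of \cite{GMZ} fails only in the case where the equations are linear.
\item $R=\emptyset$ and $F=(1,\infty)\setminus\{2\}$. Uniqueness holds only in the linear case.
\item $R=\emptyset$ and $F=\mathbb Q\cap(1,\infty)$. By (C2), the irrational exponents cannot take the place of the rational ones.
\item $R$ is the complement of a Cantor set and $F=\emptyset$. In contrast, $F$ itself is never a Cantor set.
\item $R=F=(1,\infty)$. Multipliers in $\cL^q$ always exist, and they are always accompanied by solutions that violate \eqref{eq:bound}.
\end{enumerate}

Exceptional exponents also arise for a familiar distribution. Let two variables have a joint Student law, and let the third be their sum plus Gaussian noise.

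\begin{proposition}\label{prop:student}
Let $\nu>1$, and let $w$ be the weight on $\mathbb R^3$ proportional to
\[
(1+x^2+y^2)^{-1-\nu/2}\,e^{-(z-x-y)^2/2}.
\]
Then $R(w)=(1,\infty)\setminus\{\nu\}$ and $F(w)\setminus\{\nu\}=(\nu,\infty)$.
\end{proposition}
\begin{proof}
Let $\Psi=f_1(x)+f_2(y)+f_3(z)\in\cS_q$. Below, $C$ denotes constants that depend only on $q$ and $\nu$. The weight is bounded below on $[-4,4]^3$. Averaging $\Psi$ over $y,z\in[-4,4]$, and moving a constant from $f_1$ to $f_3$, we may assume that $\|f_1\|_{\cL^q[-4,4]}\leq C\|\Psi\|_q$.

The conditional expectation of $\Psi$ given $(x,y)$ has the form $D(x,y)=f_1(x)+f_2(y)+h(x+y)$, and $\|D\|_q\leq\|\Psi\|_q$. For $k=2,3$,
\begin{align*}
\Delta_k(x)&:=f_1((k+1)x)-2f_1(kx)+f_1((k-1)x)\\
&\phantom{:}=D((k+1)x,y)-D(kx,y)-D(kx,x+y)+D((k-1)x,x+y).
\end{align*}
An invertible linear map of the plane changes the Student density by a bounded factor. Hence the function
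\[
\Delta_3(x)+2\Delta_2(x)=f_1(4x)-3f_1(2x)+2f_1(x)
\]
has norm at most $C\|\Psi\|_q$.

For $j\geq0$, regard $u_j=f_1(2^j\,\cdot)$ as an element of $\cL^q(\{1\leq|x|<2\},dx)$, and set $\|u\|^q=\sum_j2^{-j\nu}\|u_j\|^q$. The marginal density of $x$ is proportional to $(1+x^2)^{-(1+\nu)/2}$, so $\|u\|^q\asymp\int_{|x|\geq1}|f_1|^q\,d\mu$. Let $(\Lambda u)_j=u_{j-1}$, with $u_{-1}=0$. The preceding estimates give
\[
\|(1-2\Lambda)(1-\Lambda)u\|\leq C\|\Psi\|_q ,
\]
where the entries $j=0,1$ are controlled by the bound on $[-4,4]$. The operator $\Lambda$ multiplies the norm of every sequence by $2^{-\nu/q}$.

If $q<\nu$, invert both factors by Neumann series, which are finite sums in each entry. This gives $\|u\|\leq C\|\Psi\|_q$ for all $\Psi\in\cS_q$. If $q>\nu$ and $\Psi\in\cA_q$, then $\|u\|<\infty$, and the triangle inequality gives
\[
(2^{1-\nu/q}-1)(1-2^{-\nu/q})\|u\|\leq C\|\Psi\|_q .
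\]
In both cases $\|f_1\|_q\leq C\|\Psi\|_q$. The same holds for $f_2$ by symmetry, and then for $f_3=\Psi-f_1-f_2$. Thus $\cA_q$ is closed for $q\neq\nu$, and $\cA_q=\cS_q$ for $q<\nu$.

For $q>\nu$, the Gaussian variable $z-x-y$ lies in $\cS_q$ but not in the closed space $\cA_q$, so $q\in F(w)$. Finally, $\nu\in R(w)$ would contradict (C3).
\end{proof}

\section{Probabilistic Implications}\label{sec:prob}

In the setting of \cite{GM} and \cite[Section 4]{GMZ}, the weight is the joint law of $n$ assets, and $g$ is a stochastic discount factor, here allowed to change sign. Option prices fix its weighted marginals. An additive function is the payoff of a portfolio with one option position on each asset, and it belongs to $\cA_q$ when each position has a finite $q$-th moment.

If $q\notin R(w)$, then for some data the optimal payoff has a finite $q$-th moment only through cancellation between its positions. If $q\in F(w)$, two discount factors in $\cL^p$ can agree on all bounded single-asset payoffs and still assign different prices to an additive payoff in $\cL^q$. The first-order conditions \eqref{eq:system} then no longer identify the optimum. Even for $g=1$, where the correct bound is one, they have solutions of arbitrarily large norm. Lemma \ref{lem:cosets} supplies the missing admissibility condition: the payoff must be an $\cL^q$-limit of elements of $\cA_q$.

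With two assets this condition is automatic, by Theorem \ref{th:two}. Proposition \ref{prop:student} shows that it matters once a noisy index is traded alongside its two heavy-tailed constituents. In exponential coordinates, the Gaussian mixtures of Lemma \ref{lem:smooth} describe assets that are independent and lognormal given a countable-valued regime. By Theorem \ref{th:main}, such models already exhibit every pair of regular and failing exponent sets that a positive density can have.

\end{document}
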